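# Causal Information Splitting without Separability: Optimal Proxy Features from a Single Training Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction model that must survive a distribution shift often sees only proxies for the causes and effects of its target, and one proxy may mix stable with unstable information. Causal information splitting (Mazaheri et al., 2023) safely extracts the stable part when the mixing is invertible and all noise is dropout noise. We give a version for arbitrary mixing and general noise on finite alphabets. It uses an unstable proxy to cancel the unstable information, through a randomized feature. The label itself supplies the shift from which the cancellation is learned. We give an exact condition for the feature to improve prediction, and show that worst-case sensitivity to the environment falls by exactly the predictive information gained. For binary labels and nondegenerate models, no safe method based on the training distribution gains more. For almost every model in which the mixed proxy has enough values, the feature also matches an oracle that knows the hidden model.

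## 1 Introduction

A model that predicts a label $Y$ from inputs $\mathbf X$ is useful only while the relationship between them persists. Populations and policies change between training and deployment, and this relationship can change with them. Causal reasoning suggests choosing inputs that block the influence of the shifting mechanisms on $Y$ (Pearl and Bareinboim, 2011; Rojas-Carulla et al., 2018). Such inputs usually do not exist when the causes and effects of $Y$ are seen only through noisy proxies.

**Proxies and Isolation.** Mazaheri et al. (2023) measure the fragility of $\mathbf X$ under a mechanism $M$ by the **context sensitivity** $\mathcal I(M:Y\mid\mathbf X)$, and its usefulness by the **relevance** $\mathcal I(Y:\mathbf X)$. They sort proxies into good, bad and ambiguous ones. Their method, **causal information splitting (CIS)**, supplements a good proxy $V_G$ with an *isolation function* $F$ of an ambiguous proxy $V_A$. Their main result (Theorem 2 of that paper) states that this increases no context sensitivity, and that it increases relevance if $\mathcal I(F:V_G)<\mathcal I(F:V_G\mid Y)$.

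That result needs dropout structural equations. It also needs $V_A$ to be **separable**, meaning an invertible function of one good and one bad component. The authors single out separability as their strongest assumption, and to our knowledge no later work has removed it.

**Contributions.** We remove separability. This takes a new construction, because isolation is unsafe in almost every model, as is every other deterministic feature that adds relevance. Our feature is randomized, and it takes a *bad* proxy as one of its inputs. Theorem 1 improves the CIS theorem in four ways.

1. In the dropout setting, the same no-harm conclusion holds for an arbitrary ambiguous proxy.
2. For general structural equations, sensitivity to the bad mechanism stays at zero, and worst-case sensitivity falls by exactly the relevance gained. A guarantee for each individual mechanism is impossible in this generality.
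3. The sufficient condition for a gain becomes a necessary and sufficient one.
4. The gain is optimal. For separable proxies it equals the gain from observing the good component. For binary labels and nondegenerate models, it is the largest gain that the training distribution can certify as safe.

The main difficulty is that cancellation depends on the unknown noise in the bad proxy. Changing the label moves both hidden variables at once. We show that a linear system splits this observed change into its good and bad parts, and that powers of the bad part generate **synthetic shifts** that suffice to test a feature. When the system has many solutions, we show that they describe a real ambiguity in the model, which no method can avoid.

## 2 Related Work

Recent work on latent shift identifies or adapts a predictor for a target domain (Alabdulmohsin et al., 2023; Tsai et al., 2024; Prashant et al., 2025; Rahiminasab et al., 2026). Eastwood et al. (2023) and Zuo and Wang (2026) adapt the use of unstable features to the test environment. These methods use target data during training or inference, whereas our feature is fixed in advance. Yang et al. (2026) also build synthetic environments from one distribution, by reweighting it, and prove robustness in linear models.

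Using one variable to cancel an unwanted influence on another underlies node splitting (Subbaswamy and Saria, 2018) and half-sibling regression (Schölkopf et al., 2016). Randomizing to obtain an exact independence is familiar from fairness (Hardt et al., 2016) and perfect privacy (Calmon et al., 2015; Rassouli and Gündüz, 2017). Our Lemma 4 adapts the linear program of Rassouli and Gündüz, who assume that the joint law with the protected variable is known. Lemma 5 is a standard completeness argument (Miao et al., 2018), close to the treatment of noisy attributes by Lamy et al. (2019).

Recovering a noise channel from eigenvectors is classical when there are three conditionally independent views (Hu, 2008; Kuroki and Pearl, 2014; Allman et al., 2015). Guo et al. (2026) treat several hidden variables. In our setting the second hidden variable links the views of the first, and the ambiguous proxy may have far fewer values than the hidden pair. Our "rich" proxies are the *bricks* of quiver representation theory (see Kac, 1980), and related linear systems are used for vector space decomposition by Garg et al. (2020).

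## 3 Background

**General Notation.** All random variables are finite and logarithms are natural. We use the chain rule, the data processing inequality (DPI), the log-sum inequality, Pinsker's inequality, and the convexity of mutual information in the channel (Cover and Thomas, 2006). The all-ones column vector is $\mathbf 1$, and $K^+$ is the pseudoinverse of $K$.

**Dropout and Separability.** A **dropout copy** of a variable equals that variable, up to renaming, with some transmission probability. Otherwise it equals the null value $\phi$. A null input gives a null output, and dropout events are independent.

A proxy $V_A$ of $(U_G,U_B)$ is separable if it is an invertible function of $(V_A^{(G)},V_A^{(B)})$, where the components are drawn from $U_G$ and $U_B$ respectively, with independent noise. The isolation function lists, for each $y$, a minimal sufficient statistic of $V_A$ for $V_G$ given $Y=y$. For separable $V_A$ these statistics depend only on $V_A^{(G)}$, since $V_A^{(B)}$ is independent of $(V_G,V_A^{(G)})$ given $Y$.

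## 4 Setting

We use the diagram of the CIS theorem (Mazaheri et al., 2023, Figure 3):

$$M_G\to U_G\to Y\to U_B\leftarrow M_B,\qquad V_G\leftarrow U_G\to V_A\leftarrow U_B\to V_B .$$

Any vertex may be a vector. We are given only the **observed law**, which is the training distribution of $(V_G,V_A,V_B,Y)$. The proxies $V_G$ and $V_B$ are the good and bad **seeds**.

The variables $U_G,U_B,V_G,V_B,V_A$ take values $u,b,g,w,a$ in sets of sizes $k,m,n_G,n_B,d$. There are at least two labels, and every $u$, $b$ and $y$ has positive training probability. The sizes $k$ and $m$ need not be known. Define the matrices

$$K_G(u,g)=\Pr(g\mid u),\qquad K_B(b,w)=\Pr(w\mid b),\qquad A_a(u,b)=\Pr(a\mid u,b).$$

Let $D_y$ and $E_y$ be diagonal with entries $\Pr(u\mid y)$ and $\Pr(b\mid y)$. The observed matrices $T_{a,y}(g,w)=\Pr(g,a,w\mid y)$ factor as

$$T_{a,y}=K_G^\top D_yA_aE_yK_B. \tag{1}$$

We make two standing assumptions. Neither restricts $V_A$.

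* **Complete seeds:** $K_G$ and $K_B$ have linearly independent rows.
* **Overlap:** some value $b_0$ has $\Pr(b_0\mid y)>0$ for all $y$.

In the **dropout setting**, each of $U_G,Y,V_G,V_B$ is a dropout copy of its parent, and $M_G$ is never null. Each of $U_B,V_A$ is an arbitrary function of dropout copies of its parents. We take all transmission probabilities to be positive, and the one on $Y\to U_B$ to be below one. Both standing assumptions then hold. A dropout matrix has independent rows, and $b_0$ can be any value that $U_B$ takes when the edge from $Y$ fails.

**Contexts and Features.** A **context** is any choice of finite mechanisms $\mathbf M=(M_G,M_B)$, their laws, and the kernels $\Pr(u\mid M_G)$ and $\Pr(b\mid y,M_B)$, that creates no pair $(y,b)$ absent from training. All other kernels stay fixed. Probabilities refer to training unless a context is specified.

A **feature** $Z$ is drawn from a kernel $Q(z\mid g,a,w)$ using fresh randomness. We compare $\mathbf X=\{V_G\}$ with $\mathbf X^+=\{V_G,Z\}$, and call

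$$\Delta(Z)=\mathcal I(Y:\mathbf X^+)-\mathcal I(Y:\mathbf X)$$

the **gain** of $Z$. The feature is **safe** if $\mathcal I(M_B:Y\mid \mathbf X^+)=0$ in every context. Since $\mathcal I(M_B:Y\mid\mathbf X)=0$, safety says exactly that $Z$ never increases the sensitivity to $M_B$.

## 5 Context Sensitivity

### 5.1 Stable Functions

For a real function $h(a,w)$, write

$$\bar h(u,b)=\sum_{a,w}A_a(u,b)K_B(b,w)h(a,w).$$

**Definition 1.** A function $h$ is **stable** if $\bar h(u,b)=\bar h(u,b_0)$ whenever $\Pr(u,b)>0$. The stable functions form a linear space $\mathcal S$. A feature is **built on** a space $\mathcal C$ if $Q(z\mid g,\cdot,\cdot)\in\mathcal C$ for all $z,g$.

Stability constrains only the mean of $h$. Using $h$ as the bias of a coin turns this into a constraint on a whole distribution.

**Definition 2.** The **worst-case sensitivity** $\mathrm{WS}(\mathbf X)$ is the supremum of $\mathcal I(\mathbf M:Y\mid\mathbf X)$ over the contexts in which $U_G$ has its training marginal.

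**Lemma 1 (Stable features act as good proxies).** *If $Z$ is built on $\mathcal S$, then $Z$ is safe and $\mathrm{WS}(\mathbf X^+)=\mathrm{WS}(\mathbf X)-\Delta(Z)$.*

**Lemma 2 (Dropout protects the good mechanism).** *In the dropout setting, let $\beta$ be the transmission probability of $U_G\to Y$. If $Z$ is built on $\mathcal S$, then*

$$\mathcal I(M_G:Y\mid\mathbf X^+)\le \mathcal I(M_G:Y\mid\mathbf X)-\beta\,\mathcal I(M_G:Z\mid V_G).$$

### 5.2 Feature Engineering Implications

The next lemma is a converse to Lemma 1. It does not use complete seeds.

**Lemma 3 (Safety forces stability).** *Let $Z$ be safe.*

1. *If $K_G$ and the observed law have no zero entries, then $Z$ is built on $\mathcal S$.*
2. *If $V_G$ is a dropout copy of $U_G$, then some feature built on $\mathcal S$ has the same gain as $Z$.*
3. *If $V_A$ is separable, then $\Delta(Z)\le\mathcal I(Y:V_A^{(G)}\mid V_G)$.*

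Once a space of stable functions is known, finding the best feature is a finite problem.

**Lemma 4 (The best feature on a space).** *Let $\mathcal C$ be a linear space of functions that contains the constants. The largest gain $\Delta(\mathcal C)$ of a feature built on $\mathcal C$ is attained, and a maximizer can be computed from $\mathcal C$ and the observed law. Every $h\in\mathcal C$ with values in $[0,1]$ gives*

$$\Delta(\mathcal C)\ge 2\,\mathbb E\Big[\big(\mathbb E[h\mid V_G,Y]-\mathbb E[h\mid V_G]\big)^2\Big]. \tag{2}$$

*Moreover, $\Delta(\mathcal C)>0$ if and only if $\mathbb E[h\mid V_G,Y]\ne\mathbb E[h\mid V_G]$ for some $h$ in a basis of $\mathcal C$. For binary $Y$, a linear program of size polynomial in $n_G,n_B,d,1/\epsilon$ finds a feature built on $\mathcal C$ with gain at least $\Delta(\mathcal C)-\epsilon$.*

## 6 Causal Information Splitting without Separability

Stability is defined through hidden variables. This section finds stable functions from the observed law.

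### 6.1 The Bad Seed as a Witness

Let $\mathcal S_0\subseteq\mathcal S$ consist of the stable functions that do not depend on $w$.

**Lemma 5 (Testing against the bad seed).** *A function $h(a)$ lies in $\mathcal S_0$ if and only if*

$$\mathbb E[h(V_A)\mid V_G,V_B,Y]=\mathbb E[h(V_A)\mid V_G,Y].$$

*If $K_B$ is known, then all of $\mathcal S$ can be computed from the observed law.*

In the dropout setting, $K_B$ is known whenever $U_B$ is never null, since the transmission probability is then $\Pr(V_B\neq\phi)$. In general $K_B$ is unknown. A feature that takes $V_B$ as an input cannot also use it as an independent witness, so we need a different test.

### 6.2 Synthetic Shifts

**Definition 3.** A model is **regular** if two designated labels, $0$ and $1$, satisfy the following conditions.

* The matrices $D_0,D_1,E_0,E_1$ are invertible.
* The ratios $\lambda_u=\Pr(u\mid 0)/\Pr(u\mid 1)$ are distinct.
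* The ratios $\mu_b=\Pr(b\mid 1)/\Pr(b\mid 0)$ are distinct.

A model is **positive** if all entries of $\Pr(u,y)$, $\Pr(b\mid y)$, $K_G$, $K_B$ and the $A_a$ are positive.

Like faithfulness, these conditions fail only on a null set of parameters. Let $\mathcal L$ be the linear space of pairs of square matrices $(L,R)$ that solve

$$L\,T_{a,1}=T_{a,0}\,R\qquad\text{for all }a. \tag{3}$$

In a regular model, one solution is

$$L^\circ=K_G^\top\operatorname{diag}(\lambda)(K_G^\top)^+,\qquad R^\circ=K_B^+\operatorname{diag}(\mu)K_B. \tag{4}$$

Indeed, by (1), both sides of (3) then equal $K_G^\top D_0A_aE_1K_B$. This is the law of the proxies when $U_G$ behaves as under label $0$ and $U_B$ behaves as under label $1$. Further powers of $R^\circ$ shift $U_B$ further while leaving $U_G$ alone. We do not know which solution is $R^\circ$, so we test against all of them.

**Definition 4.** Let $\pi$ be the row vector $\Pr(V_B=\cdot\mid Y=0)$, and let $h_a$ be the column vector $h(a,\cdot)$. The **certified space** $\mathcal S^*$ consists of the functions $h$ with

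$$\sum_aT_{a,0}R^jh_a=(\pi R^j\mathbf 1)\sum_aT_{a,0}h_a\qquad(1\le j<n_B) \tag{5}$$

for all $(L,R)\in\mathcal L$.

**Lemma 6 (Synthetic shifts certify stability).** *In a regular model, $\mathcal S_0\subseteq\mathcal S^*\subseteq\mathcal S$. Imposing (5) for $dn_B$ independent standard Gaussian elements of $\mathcal L$ yields exactly $\mathcal S^*$, with probability one.*

Call $V_A$ **rich** if the only square matrices with $\Phi A_a=A_a\Psi$ for all $a$ are the pairs $(\Phi,\Psi)=(cI,cI)$.

**Lemma 7 (Rich proxies expose every stable function).** *In a regular model with rich $V_A$, we have $\mathcal S^*=\mathcal S$.*

When $V_A$ is not rich, testing against every solution of (3) may seem too cautious, since many solutions have no probabilistic meaning. For binary labels, nothing is lost.

**Lemma 8 (Nothing more can be certified).** *Consider a positive regular model with binary $Y$. For every $h\notin\mathcal S^*$, there is a positive regular model with the same observed law in which $h$ is not stable.*

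### 6.3 Overall Procedure and Guarantees

The procedure has three steps.

1. If $K_B$ is known, set $\mathcal C=\mathcal S$. Otherwise, set $\mathcal C=\mathcal S^*$ if the model is known to be regular, and $\mathcal C=\mathcal S_0$ if it is not.
2. Compute a feature $Z$ built on $\mathcal C$ with gain $\Delta(\mathcal C)$.
3. Predict $Y$ from $\mathbf X^+=\{V_G,Z\}$.

**Theorem 1 (Costs, benefits and optimality without separability).** *Assume complete seeds and overlap, and let $V_A$ be generated from $(U_G,U_B)$ by any kernel. The feature $Z$ has the following properties.*

1. ***Costs.*** *$Z$ is safe, and $\mathrm{WS}(\mathbf X^+)=\mathrm{WS}(\mathbf X)-\Delta(Z)$. In the dropout setting, also $\mathcal I(M:Y\mid\mathbf X^+)\le\mathcal I(M:Y\mid\mathbf X)$ for every $M\in\mathbf M$.*

2. ***Benefits.*** *Relevance strictly improves if and only if $\mathbb E[h\mid V_G,Y]\ne\mathbb E[h\mid V_G]$ for some $h$ in a basis of $\mathcal C$. The gain satisfies (2).*

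3. ***Optimality against an oracle.*** *In each of the following cases, no safe feature has a larger gain, even one designed with knowledge of the hidden model.*
   * *(i) $V_A$ is separable. Here $\Delta(Z)=\mathcal I(Y:V_A^{(G)}\mid V_G)$, which is at least the gain of the isolation function.*
   * *(ii) We are in the dropout setting and $K_B$ is known.*
   * *(iii) The model is positive and regular, $V_A$ is rich, and $\mathcal C=\mathcal S^*$.*

4. ***Optimality among all methods.*** *Let the model be positive and regular, with binary $Y$ and $\mathcal C=\mathcal S^*$. Consider any rule that maps observed laws to features and whose output is safe in every positive regular model. Its gain on the given model is at most $\Delta(Z)$.*

Parts 1 and 3(i) recover the conclusions of the original CIS theorem in the dropout setting. In particular, our gain is positive whenever the original sufficient condition holds. The next theorem describes typical models.

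**Theorem 2 (Generic models).** *Fix $k,m,d\ge2$, $n_G\ge k$, $n_B\ge m$, and the number of labels. Outside a Lebesgue-null set of parameters, the model is positive and regular with complete seeds, and the following hold.*

1. *The isolation function is unsafe, and every safe deterministic feature has zero gain. If $d\le k(m-1)+1$, then so does every safe feature that ignores $V_B$.*
2. *A safe feature with positive gain exists if and only if $m(k-d)<k-1$.*
3. *If $d\ge\lceil\max(k/m,m/k)\rceil+2$, then $V_A$ is rich. The procedure with $\mathcal C=\mathcal S^*$ therefore attains the largest gain of any safe feature.*

For example, take $k=m=d\ge3$. In almost every such model, isolation is unsafe, while our feature is safe, strictly improves both relevance and worst-case sensitivity, and matches the oracle. Both randomization and the use of the bad seed are necessary for this. All proofs are in Appendix A.

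## 7 Examples

### 7.1 Splitting a Sum

Let $U_G,U_B,Y$ be bits in a regular model, and let $V_A=U_G+U_B\in\{0,1,2\}$. Let each seed be its parent flipped with an unknown probability in $(0,1/2)$, and call this probability $\eta$ for $V_B$.

A stable function of $V_A$ alone has $h(0)=h(1)=h(2)$. The isolation function is not constant, so it is unsafe by Lemma 3.

The proxy is rich: the equations for $a=0,2$ force $\Phi=\Psi$ to be diagonal, and the equation for $a=1$ makes the diagonal entries equal. Hence $\mathcal S^*=\mathcal S$. Now consider

$$h(0,w)=\eta,\qquad h(1,w)=1-w,\qquad h(2,w)=1-\eta .$$

For both values of $b$, we have $\bar h(0,b)=\eta$ and $\bar h(1,b)=1-\eta$. A coin with bias $h$ is therefore a new copy of $U_G$ with error rate $\eta$, whatever $U_B$ does. When $V_A$ already determines $U_G$, this feature adds noise at exactly the rate of the bad seed. Equation (5) finds this function without being told $\eta$.

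### 7.2 Two Limits

**Lemma 9 (Completeness of the bad seed cannot be dropped).** *For every positive model there is a model with the same observed law, the same $K_G$, and overlap, in which every safe feature has zero gain. Its bad seed need not be complete.*

**Lemma 10 (Individual mechanisms cannot always be protected).** *There is a model with complete seeds, overlap and separable $V_A$ in which safe features with positive gain exist, and all of them satisfy $\mathcal I(M_G:Y\mid\mathbf X^+)>\mathcal I(M_G:Y\mid\mathbf X)$.*

Lemma 10 is the reason Theorem 1 uses worst-case sensitivity outside the dropout setting.

## 8 Discussion

An ambiguous proxy can be split safely even when its components cannot be recovered. It is enough to find functions whose conditional mean ignores the bad hidden variable. The bad seed, which feature selection would discard, greatly enlarges the supply of such functions, and the dependence of the hidden variables on the label lets us find them.

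**Remaining Assumptions.** Our results concern finite variables and the population law, and they take the roles of the seeds as given. We give no finite-sample guarantee. Estimating $\mathcal L$ from data would require a threshold on singular values. Part 4 of Theorem 1 is proved only for binary labels. With more labels, $\mathcal S^*$ remains safe and is generically optimal under the condition of Theorem 2, but using all labels together may certify more in other cases.

## A Deferred Proofs

### A.1 Proof of Lemma 1

Every pair $(u,b)$ that occurs in a context also occurs in training. For $h=Q(z\mid g,\cdot,\cdot)$, the probability of $\mathbf X^+=(g,z)$ given $(\mathbf M,u,y,b)$ is therefore

$$K_G(u,g)\bar h(u,b)=K_G(u,g)\bar h(u,b_0).$$

Thus, in every context, $\mathbf X^+$ is drawn from $U_G$ alone, through the same kernel. It follows that $M_B$ is independent of $(M_G,U_G,Y,\mathbf X^+)$, so $Z$ is safe. It also follows that $M_G,Y,\mathbf X^+$ are mutually independent given $U_G$. Hence

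$$\mathcal I(\mathbf M:Y\mid\mathbf X^+)=\mathcal I(M_G:Y\mid\mathbf X^+)\le\mathcal I(U_G:Y\mid\mathbf X^+)=\mathcal I(U_G:Y)-\mathcal I(Y:\mathbf X^+).$$

Equality holds when $M_G=U_G$. The right side depends on the context only through the marginal of $U_G$, so its training value is $\mathrm{WS}(\mathbf X^+)$. Subtracting the same identity for a constant feature proves the lemma. ∎

### A.2 Proof of Lemma 2

The chain rule gives

$$\mathcal I(M_G:Y\mid V_G,Z)-\mathcal I(M_G:Y\mid V_G)=\mathcal I(M_G:Z\mid V_G,Y)-\mathcal I(M_G:Z\mid V_G).$$

It suffices to prove $\mathcal I(M_G:Z\mid V_G=g,Y)\le(1-\beta)\,\mathcal I(M_G:Z\mid V_G=g)$ for each possible $g$. If $g$ determines $U_G$, both sides vanish by A.1. Otherwise $g=\phi$ and $t=\Pr(U_G\ne\phi\mid V_G=\phi)>0$.

Let $q_u$ be the law of $Z$ given $U_G=u$ and $V_G=\phi$, with $q_\phi$ arbitrary if $U_G$ is never null. Let $\iota(s)$ be the mutual information across the channel $i\mapsto sq_i+(1-s)q_\phi$, with input distributed as $M_G$. The function $\iota$ is convex and $\iota(0)=0$.

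Which of $U_G,V_G,Y$ are null is independent of $M_G$. Hence $\mathcal I(M_G:Z\mid V_G=\phi)=\iota(t)$.

Now condition on $Y$ as well. A non-null $Y$ determines $U_G$ and contributes zero. The event $Y=\phi$ has conditional probability $1-t\beta$, and we are done if this is zero. Otherwise, given this event, $U_G$ is non-null with probability $t'=t(1-\beta)/(1-t\beta)\le t$. By convexity,

$$\mathcal I(M_G:Z\mid V_G=\phi,Y)=(1-t\beta)\,\iota(t')\le(1-t\beta)\frac{t'}{t}\,\iota(t)=(1-\beta)\,\iota(t).\qquad∎$$

### A.3 Proof of Lemma 3

For $x=(g,z)$, let $q(x\mid u,b)=\Pr(\mathbf X^+=x\mid u,b)$. Call $x$ *uncertain* if it occurs in training with at least two labels, and *revealing* if it occurs with exactly one. We first show that every uncertain $x$ satisfies

$$q(x\mid u,b)=q(x\mid u,b_0)\qquad\text{whenever }\Pr(u,b)>0. \tag{6}$$

Fix $y,b$ with $\Pr(b\mid y)>0$. Consider the context in which $U_G$ has an arbitrary full-support law $p$ and $M_B$ is a fair bit. On $Y=y$, set $U_B=b$ if $M_B=0$ and $U_B=b_0$ if $M_B=1$. On other labels, draw $U_B$ from its training law given that label.

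Some label $y'\neq y$ occurs with $x$. The probability $\Pr(x,y'\mid M_B)$ is positive and does not depend on $M_B$. Since $M_B$ and $Y$ are independent given $x$, the probability $\Pr(x,y\mid M_B)$ does not depend on $M_B$ either. That is,

$$\sum_up(u)\Pr(y\mid u)\,[q(x\mid u,b)-q(x\mid u,b_0)]=0 .$$

This holds for every full-support $p$, so each summand vanishes. Varying $y$ and $b$ proves (6).

Next, for each $g$, merge the revealing outputs that reveal the same label. This does not change the gain. We claim that (6) now holds for all outputs. Fix $u$ and $g$.

* Suppose at least two labels are possible given $u$. By overlap, revealing outputs have probability zero at $(u,b_0)$, so the uncertain outputs $(g,z)$ carry the whole mass $K_G(u,g)$ there. By (6), they do so at every possible $(u,b)$, and revealing outputs have probability zero throughout.
* Suppose only one label is possible given $u$. Then only one merged revealing output can occur. Its probability is $K_G(u,g)$ minus that of the uncertain outputs, so it satisfies (6).

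After merging, $\mathbf X^+$ is therefore drawn from $U_G$ through $q(\cdot\mid u,b_0)$, independently of $Y$. We now prove the three statements.

1. Every output with $h=Q(z\mid g,\cdot,\cdot)\ne0$ is uncertain, so no merging takes place. Dividing (6) by $K_G(u,g)$ shows that $h$ is stable.
2. A value $g$ that determines $U_G$ contributes nothing to the gain, so we may make the merged feature constant there. If $g=\phi$ does not determine $U_G$, then $K_G(u,\phi)>0$ for all $u$. Dividing (6) by it shows that each $Q(z\mid\phi,\cdot,\cdot)$ is stable.
3. Given $(V_G,V_A^{(G)})$, draw a fresh pair $(V_A^{(B)},V_B)$ as if $U_B=b_0$, and apply the merged kernel. This reproduces the joint law of $(Y,\mathbf X^+)$, so the DPI gives the bound. ∎

### A.4 Proof of Lemma 4

For $h\ge0$ and a possible value $g$, define

$$\psi_g(h)=\sum_y\Pr(y\mid g)\,\mathbb E[h\mid g,y]\log\frac{\mathbb E[h\mid g,y]}{\mathbb E[h\mid g]},$$

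omitting terms of weight zero. Then $\Delta(Z)=\sum_g\Pr(g)\sum_z\psi_g(Q(z\mid g,\cdot,\cdot))$. The function $\psi_g$ is positively homogeneous, and it is subadditive by the log-sum inequality.

The nonnegative functions in $\mathcal C$ form a polyhedral cone with finitely many generators $h^{(i)}$. Splitting each $Q(z\mid g,\cdot,\cdot)$ into multiples of these generators cannot lower the gain. So, for each $g$, the optimum is the value of the linear program

$$\max\ \sum_ic_i\psi_g(h^{(i)})\quad\text{subject to}\quad c_i\ge0,\quad\sum_ic_ih^{(i)}\equiv1 .$$

Its feasible set is nonempty and compact. A solution gives the optimal kernel $Q(i\mid g,\cdot,\cdot)=c_ih^{(i)}$.

Pinsker's inequality, applied to a coin with bias $h$, gives (2). Any $h\in\mathcal C$ can be shifted and scaled into $[0,1]$ within $\mathcal C$, so the stated condition implies a positive gain. If the condition fails on a basis, it fails on all of $\mathcal C$. Then $\Pr(z\mid g,y)=\Pr(z\mid g)$ for every feature built on $\mathcal C$, and the gain is zero.

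For binary $Y$, take an integer $\ell\ge2/\epsilon$ and outputs $z\in\{0,\dots,\ell\}$. Attach to $z$ the prediction $\rho_z(1)=(z+1)/(\ell+2)=1-\rho_z(0)$. Maximizing $\mathbb E\log\rho_Z(Y)$ over kernels built on $\mathcal C$ is a linear program of the stated size. Its objective never exceeds $-\mathcal H(Y\mid V_G,Z)$, where $\mathcal H$ is entropy.

Conversely, take an optimal feature and replace each output $z$ by $\lfloor\ell\Pr(Y=1\mid g,z)\rfloor$. The result is built on $\mathcal C$, and its prediction gives each $y$ probability at least $\frac{\ell}{\ell+2}\Pr(y\mid g,z)$. The program therefore loses at most $\log(1+2/\ell)\le\epsilon$. ∎

### A.5 Proof of Lemma 5

Let $r_y=E_y\mathbf 1$, and view $\bar h$ as a $k\times m$ matrix. The seeds are independent given $Y$. By (1), the matrix with entries

$$\Pr(g,w\mid y)\big(\mathbb E[h\mid g,w,y]-\mathbb E[h\mid g,y]\big)$$

equals $K_G^\top D_y(\bar h-\bar hr_y\mathbf 1^\top)E_yK_B$. By completeness, it vanishes if and only if $D_y(\bar h-\bar hr_y\mathbf 1^\top)E_y=0$. This says that $\bar h(u,\cdot)$ is constant on the support of $r_y$ whenever $\Pr(u\mid y)>0$. Every such support contains $b_0$, so the condition holds for all $y$ exactly when $h$ is stable.

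Now suppose $K_B$ is known. The matrix $T_{a,y}K_B^+$ has entries $\Pr(g,a,b\mid y)$, and multiplying by $K_B(b,w)$ gives $\Pr(g,a,w,b\mid y)$. For any $h(a,w)$ we can therefore compute the matrix with entries

$$\Pr(g,b\mid y)\big(\mathbb E[h\mid g,b,y]-\mathbb E[h\mid g,y]\big).$$

It equals $K_G^\top D_y(\bar h-\bar hr_y\mathbf 1^\top)E_y$. As above, it vanishes for all $y$ exactly when $h\in\mathcal S$. ∎

### A.6 Proof of Lemma 6

Suppose that $K_BR=\operatorname{diag}(\nu)K_B$ for some vector $\nu$. Since $\pi=r_0^\top K_B$, we have $\pi R^j\mathbf 1=\sum_br_0(b)\nu_b^j$. Substitute (1) into (5) and cancel the injective map $K_G^\top D_0$. For this $R$, (5) becomes

$$\sum_br_0(b)\,\nu_b^j\Big[\bar h(u,b)-\sum_{b'}r_0(b')\bar h(u,b')\Big]=0\qquad\text{for all }u\text{ and }1\le j<n_B. \tag{7}$$

All pairs $(u,b)$ occur in a regular model, so every stable $h$ satisfies (7).

Now let $h\in\mathcal S^*$, and take $R=R^\circ$, so that $\nu=\mu$. Equation (7) also holds trivially for $j=0$. The $\mu_b$ are distinct and $m\le n_B$, so the Vandermonde matrix $(\mu_b^j)_{0\le j<n_B}$ has rank $m$. Since $r_0>0$, every bracket in (7) vanishes. Thus $\mathcal S^*\subseteq\mathcal S$.

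If $h\in\mathcal S_0$, then $\bar h=f\mathbf 1^\top$ for some vector $f$. Hence $\sum_ah(a)T_{a,0}=v\pi$, where $v=K_G^\top D_0f$. Since $h_a=h(a)\mathbf 1$, both sides of (5) equal $(\pi R^j\mathbf 1)v$ for every matrix $R$. Thus $\mathcal S_0\subseteq\mathcal S^*$.

Finally, impose (5) for one Gaussian draw at a time. If the current solution space is larger than $\mathcal S^*$, pick an element $h\notin\mathcal S^*$ of it. Some coordinate of (5) is then a nontrivial polynomial equation on $\mathcal L$. The next draw violates it almost surely, so the dimension drops. This can happen at most $dn_B$ times. ∎

### A.7 Proof of Lemma 7

Let $\mathcal W$ be the span of the rows of all $T_{a,0}$, and let $\mathcal G$ be the span of the columns of all $T_{a,1}$. By (1), $\mathcal W\subseteq\operatorname{row}(K_B)$ and $\mathcal G\subseteq\operatorname{col}(K_G^\top)$. By (1) and (3), in any model, every $(L,R)\in\mathcal L$ satisfies

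$$\mathcal WR\subseteq\operatorname{row}(K_B),\qquad L\mathcal G\subseteq\operatorname{col}(K_G^\top). \tag{8}$$

Let $V_A$ be rich. If some $\xi\ne0$ had $A_a\xi=0$ for all $a$, then $(\Phi,\Psi)=(0,\xi\xi^\top)$ would contradict richness. So the rows of the $A_a$ span $\mathbb R^m$, and likewise their columns span $\mathbb R^k$. Hence $\mathcal W=\operatorname{row}(K_B)$ and $\mathcal G=\operatorname{col}(K_G^\top)$.

By (8), we can write $K_BR=R'K_B$ and $LK_G^\top=K_G^\top L'$. Cancelling the seeds in (3) gives

$$(D_0^{-1}L'D_1)A_a=A_a(E_0R'E_1^{-1})\qquad\text{for all }a.$$

Richness forces $R'=cE_0^{-1}E_1=c\operatorname{diag}(\mu)$. So (5) takes the form (7) for every element of $\mathcal L$, and every stable function satisfies it. Together with Lemma 6, this gives $\mathcal S^*=\mathcal S$. ∎

### A.8 Proof of Lemma 8

Call a model *consistent* if it is positive, has complete seeds, and has the given observed law. The spaces $\mathcal L,\mathcal W,\mathcal G,\mathcal S^*$ are the same in all consistent models.

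**Step 1: eigenvectors give models.** Fix a consistent model with seeds $K_G,K_B$. Let $K_G',K_B'$ have the same shapes and row spaces as these, with rows summing to one. Suppose that some $(L,R)\in\mathcal L$ and positive vectors $\lambda',\mu'$ satisfy

$$LK_G'^\top=K_G'^\top\operatorname{diag}(\lambda'),\qquad K_B'R=\operatorname{diag}(\mu')K_B'.$$

We claim that if $K_G',K_B'$ are close enough to $K_G,K_B$, then they are the seeds of a consistent model whose ratios are proportional to $\lambda'$ and $\mu'$.

Since the row spaces agree, we have

$$T_{a,y}=K_G'^\top C_{a,y}K_B',\qquad\text{where}\quad C_{a,y}=(K_G'^\top)^+T_{a,y}K_B'^+ .$$

The matrix $C_{a,y}$ is close to $D_yA_aE_y$, so it is entrywise positive, as are $K_G'$ and $K_B'$. The matrix $\sum_aT_{a,y}$ has rank one and total mass one, so the same holds for $C_y=\sum_aC_{a,y}$. Hence $C_y=p_y'r_y'^\top$ for positive probability vectors $p_y',r_y'$.

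Equation (3) now reads

$$C_{a,1}(u,b)=C_{a,0}(u,b)\,\mu_b'/\lambda_u'. \tag{9}$$

Therefore $A_a'(u,b)=C_{a,y}(u,b)/C_y(u,b)$ is the same for $y=0$ and $y=1$, and it is a positive kernel. Take the model with this kernel, the seeds $K_G',K_B'$, and

$$\Pr(u,y)=\Pr(y)p_y'(u),\qquad\Pr(b\mid y)=r_y'(b).$$

Since $Y$ is binary, this model is consistent. Summing (9) over $a$ gives $p_0'/p_1'\propto\lambda'$ and $r_1'/r_0'\propto\mu'$, which proves the claim.

**Step 2: enlarging the hidden variables.** We construct a consistent regular model in which

$$\operatorname{row}(K_B)\in\{\mathcal W,\mathbb R^{n_B}\}\quad\text{and}\quad\operatorname{col}(K_G^\top)\in\{\mathcal G,\mathbb R^{n_G}\}. \tag{10}$$

Suppose the first condition fails in the given model. Then $s=n_B-m\ge1$, and some row $\kappa=K_B(b,\cdot)$ lies outside $\mathcal W$. Complete the rows of $K_B$ to a basis with vectors $\delta_1,\dots,\delta_s$. After subtracting multiples of $\kappa$, each has entries summing to zero. Put $\delta_0=-\sum_{i\ge1}\delta_i$, and scale these vectors down by a common factor so that every $\kappa_i=\kappa+\delta_i$ is positive.

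Split the state $b$ into $s+1$ states. The $i$th has seed row $\kappa_i$, conditional probabilities $\Pr(b\mid y)/(s+1)$, and the same kernel for $V_A$ as $b$. The $\kappa_i$ average to $\kappa$, so the observed law is unchanged. The new bad seed matrix is square and invertible, so the split model is consistent. Define $(L^\circ,R^\circ)\in\mathcal L$ for it by (4), which does not require distinct ratios. The eigenvalue $\mu_b$ of $R^\circ$ has multiplicity $s+1$, and the other eigenvalues are simple.

The span of the $\kappa_i$ meets the original $\operatorname{row}(K_B)$ only in the multiples of $\kappa$. It therefore meets $\mathcal W$ only in zero. So there is a matrix $N$ with

$$\mathcal WN=0,\qquad\kappa_iN=i\,\kappa_i\quad(0\le i\le s).$$

Since $T_{a,0}N=0$, we have $(L^\circ,R^\circ+\epsilon N)\in\mathcal L$. Each $\kappa_i$ is a left eigenvector of $R^\circ+\epsilon N$, with eigenvalue $\mu_b+\epsilon i$. The other eigenvalues are simple at $\epsilon=0$. For small $\epsilon$, they and their left eigenvectors, normalized to sum to one, stay real and vary continuously.

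For small $\epsilon>0$, all eigenvalues are thus positive and distinct. Step 1, applied to the split model, gives a consistent regular model with $\operatorname{row}(K_B)=\mathbb R^{n_B}$ and the same $K_G$.

Transposing (1) and (3) and exchanging the two labels swaps the roles of the seeds. The same construction therefore secures the second condition in (10) without changing $K_B$.

**Step 3: an open set of solutions is realized.** Work in a consistent regular model satisfying (10), with its own pair $(L^\circ,R^\circ)$. By (8) and (10), for every $(L,R)\in\mathcal L$, the matrix $L$ preserves $\operatorname{col}(K_G^\top)$ and $R$ preserves $\operatorname{row}(K_B)$.

At $(L^\circ,R^\circ)$, the restrictions to these subspaces have simple positive eigenvalues, and their eigenvectors are the rows of the seed matrices. For all $(L,R)$ in some neighborhood $\mathcal O\subseteq\mathcal L$ of this point, the restrictions still have simple positive eigenvalues, with normalized eigenvectors close to those rows. By Step 1, each $(L,R)\in\mathcal O$ gives a consistent regular model whose bad seed satisfies $K_B'R=\operatorname{diag}(\mu')K_B'$.

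Suppose $h$ is stable in every consistent regular model. Applying (7) in each of the models just constructed shows that $h$ satisfies (5) throughout $\mathcal O$. Equation (5) is polynomial in $R$, and $\mathcal O$ is a nonempty open subset of the linear space $\mathcal L$. So (5) holds on all of $\mathcal L$, and $h\in\mathcal S^*$. ∎

### A.9 Proof of Theorem 1

By Lemmas 5 and 6, the space $\mathcal C$ is computable from the stated inputs, and $\mathcal S_0\subseteq\mathcal C\subseteq\mathcal S$. Part 1 follows from Lemmas 1 and 2. Part 2 is Lemma 4.

For part 3(i), the indicator of each value of $V_A^{(G)}$ lies in $\mathcal S_0$. The feature $V_A^{(G)}$ is thus built on $\mathcal C$, so $\Delta(Z)\ge\mathcal I(Y:V_A^{(G)}\mid V_G)$. Lemma 3(3) gives the reverse bound for every safe feature. The comparison with the isolation function follows from the DPI.

In case (ii), $\mathcal C=\mathcal S$, and Lemma 3(2) applies. In case (iii), $\mathcal C=\mathcal S$ by Lemma 7, and Lemma 3(1) applies.

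For part 4, let $Q$ be the kernel that the rule returns on the given observed law. It is safe in every positive regular model with this law. By Lemma 3(1), each $Q(z\mid g,\cdot,\cdot)$ is stable in all of these models. By Lemma 8, it lies in $\mathcal S^*$. The gain of the rule is therefore at most $\Delta(\mathcal S^*)=\Delta(Z)$. ∎

### A.10 Proof of Theorem 2

We use the fact that a polynomial that is nonzero somewhere on the affine hull of the parameter space vanishes only on a null set. Positivity, regularity and completeness hold almost everywhere for this reason. By Lemmas 1 and 3(1), the safe features are then exactly those built on $\mathcal S$.

**Part 1.** Let $h$ take values in $\{0,1\}$, with $h(a,w)\neq h(a',w')$. Fix $u$ and $b\ne b'$. The polynomial $\bar h(u,b)-\bar h(u,b')$ is nonzero when $(V_A,V_B)$ equals $(a,w)$ surely at $(u,b)$ and $(a',w')$ surely at $(u,b')$. There are finitely many such $h$, so almost everywhere none of them is stable. A safe deterministic feature is then a function of $V_G$ alone, and its gain is zero.

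Almost everywhere, $V_A$ and $V_G$ are dependent given $Y=0$. The isolation function is then a nonconstant deterministic function of $V_A$, so it is unsafe.

A function $h(a)$ is stable exactly when it is orthogonal to the $k(m-1)$ vectors $\big(A_a(u,b)-A_a(u,b_0)\big)_a$ with $b\neq b_0$. These vectors range freely over the hyperplane $\mathbf 1^\perp\subset\mathbb R^d$. If $k(m-1)\ge d-1$, they span it almost everywhere. Then $\mathcal S_0$ contains only constants, and safe features that ignore $V_B$ have zero gain.

**Part 2.** Let $\mathcal F_b\subseteq\mathbb R^k$ be the span of the vectors $A_a(\cdot,b)$, and let $\mathcal F=\bigcap_b\mathcal F_b$. If $h$ is stable, then $\bar h=f\mathbf 1^\top$ with $f\in\mathcal F$.

Conversely, let $f\in\mathcal F$, and write $f=\sum_ac_a(b)A_a(\cdot,b)$ for each $b$. By completeness, we can solve $K_Bh_a=c_a$ for each $a$. The resulting $h$ has $\bar h=f\mathbf 1^\top$. By Lemma 4, a positive gain is therefore possible exactly when some $f\in\mathcal F$ has

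$$\mathbb E[f(U_G)\mid V_G,Y]\neq\mathbb E[f(U_G)\mid V_G]. \tag{11}$$

Each $\mathcal F_b$ is spanned by $\mathbf 1$ and $d-1$ free vectors, and different $b$ use different parameters. Almost everywhere, the spaces $\mathcal F_b^\perp$ are thus $m$ subspaces of $\mathbf 1^\perp$ of dimension $\max(k-d,0)$, in general position. Their sum $\mathcal F^\perp$ has dimension $\min\{k-1,\ m\max(k-d,0)\}$. So $\mathcal F$ contains a nonconstant vector exactly when $m(k-d)<k-1$.

Constant vectors never satisfy (11). Now fix the $A_a$ and a nonconstant $f\in\mathcal F$. For a fixed $g$, clearing denominators in

$$\mathbb E[f(U_G)\mid g,Y=0]=\mathbb E[f(U_G)\mid g,Y=1]$$

gives a polynomial equation in $K_G,D_0,D_1$. It fails when $K_G$ is positive and $D_0,D_1$ are concentrated on two points where $f$ differs. So (11) holds for almost every choice of the remaining parameters, and Fubini's theorem completes this part.

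**Part 3.** The matrices $A_1,\dots,A_{d-1}$ are free parameters, and $\sum_aA_a$ is the all-ones matrix $J$. Richness says that the linear system $\Phi A_a=A_a\Psi$ has the largest possible rank, $k^2+m^2-1$. It therefore suffices to find one real choice of $A_1,\dots,A_{d-1}$ with this property.

By transposition, assume $k\ge m$, and put $s=\lceil k/m\rceil\le d-2$. Choose $A_1,\dots,A_s$ of rank $m$ whose columns together span $\mathbb R^k$. Let $A_{s+1}=A_1\Lambda$, where $\Lambda$ is diagonal with distinct entries. Set any remaining free matrices to zero.

Suppose $\Phi A_a=A_a\Psi$ for all $a$. Then $A_1\Psi\Lambda=\Phi A_1\Lambda=A_1\Lambda\Psi$, so $\Psi$ commutes with $\Lambda$ and is diagonal. Summing the equations gives $\Phi J=J\Psi$. All columns of $\Phi J$ are equal, so $\Psi=cI$. Finally, $\Phi A_a=cA_a$ for $a\le s$, which gives $\Phi=cI$. The last claim follows from Theorem 1, part 3(iii). ∎

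### A.11 Proof of Lemma 9

We absorb the noise of $V_A$ into the bad variable, using response functions (Balke and Pearl, 1994). Given $U_B=b$, draw independent variables $N_u$ with $\Pr(N_u=a\mid b)=A_a(u,b)$. Take the new bad variable to be $(U_B,(N_u)_u)$, and set $V_A=N_{U_G}$. Generate the seeds as before. The observed law is unchanged, and every value of the new variable is possible with every $(u,y)$.

In this model,

$$\bar h\big(u,(b,N)\big)=\sum_wK_B(b,w)h(N_u,w).$$

If $h$ is stable, then $\sum_wK_B(b,w)h(a,w)$ is the same for all $(a,b)$. So $\bar h$ is constant in $u$ as well. By Lemma 3(1), a safe feature is built on $\mathcal S$. It is therefore independent of $Y$ given $V_G$, and its gain is zero. ∎

### A.12 Proof of Lemma 10

Let $M_G$ be a bit with $\Pr(M_G=1)=1/3$. Let $U_G=(M_G,N)$ for an independent fair bit $N$, and let $Y=N$. Let $V_G$ be a dropout copy of $U_G$ with transmission probability $1/2$. Give $U_B$ any mechanism with all $\Pr(b\mid y)>0$, and put

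$$V_B=U_B,\qquad V_A=(M_G\oplus N,\ U_B).$$

The seeds are complete, overlap holds, and $V_A$ is separable. We have $\mathcal I(M_G:Y\mid V_G)=0$. The feature $M_G\oplus N$ is safe and has positive gain.

Let $Z$ be any safe feature. A non-null $V_G$ determines $Y$, so all of the gain comes from $V_G=\phi$. Given this event, $(V_A,V_B)$ has the same support under both labels, so every possible output is uncertain. By (6), its probability does not depend on $b$. It therefore has the form $q_z(M_G\oplus Y)$, and

$$\Pr(M_G=i,Y=y\mid V_G=\phi,Z=z)\ \propto\ \Pr(M_G=i)\,q_z(i\oplus y).$$

This is a product law only if $q_z(0)^2=q_z(1)^2$. If $\mathcal I(M_G:Y\mid\mathbf X^+)=0$, then $q_z(0)=q_z(1)$ for every $z$, and the gain is zero. So every safe feature with positive gain has $\mathcal I(M_G:Y\mid\mathbf X^+)>0=\mathcal I(M_G:Y\mid\mathbf X)$. ∎
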